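\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\e}{\epsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Wv}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.\ }}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Amplitude Thresholds for the Sparsest\\ Time-Frequency Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the limits of sparsity as a selection principle in the data-driven time-frequency analysis of Hou and Shi. We consider periodic data and their dictionary of atoms $a\cos\theta$, whose envelope and frequency have bandwidth $\lambda$ in the $\theta$-coordinate. We first show that the sparsest approximation problem is degenerate. One atom approximates every signal in $L^2$. For $\lambda=1/2$, four atoms approximate every continuous signal uniformly, even if their scale separation factor $\e$ is arbitrarily small.

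We then find the amplitude at which the principle breaks down. Let a signal consist of $K$ atoms with amplitudes of order one, whose frequency ratio exceeds an explicit constant ($\sqrt3$ for $\lambda=1/2$). Suppose that all atoms have small $\e$ and bounded relative frequency variation. The least total amplitude of the signal and of an approximation with $n$ fewer atoms and $L^2$ error $\delta$ has order
\[
K+\e^{-\lceil1/\lambda\rceil}\min\Big\{n,\sqrt{n\log(\sqrt n/\delta)}\Big\}.
\]
The lower bound holds whenever $\delta/\sqrt n$ is small. The matching construction also requires that $\delta\ge\e^n$ and that $K-n$ exceed an explicit logarithmic margin.
\end{abstract}

\section{Introduction}

Many signals are superpositions of a few oscillations whose amplitudes and frequencies change slowly. The Empirical Mode Decomposition \cite{Huang98} and the synchrosqueezed wavelet transform \cite{DLW11} extract such oscillations, called intrinsic mode functions (IMFs), by prescribed procedures. Hou and Shi \cite{HS13} proposed a variational definition instead. They form a very large dictionary $\D$ of IMFs and select the decomposition with the fewest terms:
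\[
P_\delta:\qquad \text{Minimize } M\quad\text{subject to}\quad
\Big\|f-\sum_{i=1}^Ma_i\cos\theta_i\Big\|_2\le\delta,\quad a_i\cos\theta_i\in\D .
\]
In their dictionary, $a$ and $\theta'$ are band-limited functions of $\theta$ with bandwidth $\lambda\le1/2$. Their error analysis uses a second notion of slowness, the scale separation conditions $|a'|\le\e\theta'$ and $|\theta''|\le\e(\theta')^2$.

This approach needs the physical decomposition of a well-separated signal to be a sparsest one. The closest result is due to Liu, Shi and Hou \cite{LSH15}. Their argument proves this for small $\e$ when the competing amplitudes and the number of modes stay bounded. The problem $P_\delta$ contains no such bound. We ask how large the competing amplitudes may be, and what happens beyond that size. All signals in this paper are periodic.

The answer comes from the fact that an IMF need not have mean zero. A frequency modulation of relative size $\e$ widens the spectrum by $\lambda\theta'$ at each order in $\e$. It reaches frequency zero at order
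\[
m=\lceil1/\lambda\rceil .
\]
An atom of amplitude $A$ can therefore carry a local mean of size $\e^mA$. Several such atoms can cancel each other's oscillations and leave only their local means, and these means can reproduce an arbitrary signal.

Our first result makes this precise with explicit atoms (Theorem \ref{collapse}). Over the dictionary of \cite{HS13}, the value of $P_\delta$ is at most $1$ for every signal and every $\delta>0$. If scale separation is imposed as well, the value is at most $2\sqrt{2m}+1$, and at most $4$ for $\lambda=1/2$. A bound on the amplitudes is therefore indispensable.

Our main result determines the effect of such a bound (Theorems \ref{lower} and \ref{upper}). Consider a signal with $K$ modes from the dictionary, with amplitudes of order one and frequency ratio above an explicit constant. All atoms have small $\e$ and bounded relative frequency variation. Saving $n$ modes at tolerance $\delta$ then requires the two decompositions to have total amplitude at least a constant times
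\[
\e^{-m}\min\Big\{n,\sqrt{n\log(\sqrt n/\delta)}\Big\},
\]
provided that $\delta/\sqrt n$ is small. Up to a term of order $K$, this order is attained for every such signal, if $\delta\ge\e^n$ and $K-n$ exceeds a logarithmic margin. For example, let $\lambda=1/2$ and let the frequency ratio be $2$. The true decomposition is a sparsest one as long as the total amplitude is below $c\e^{-2}$. If $K\ge7$ and $\delta\ge\e$, an additional amplitude $C\e^{-2}$ produces a sparser one. Without the band limit the exponent is $1$ instead of $m$, so the result measures exactly what the band limit contributes.

The paper proceeds as follows. Section 2 recalls the dictionaries and earlier work. Section 3 constructs the approximations by a few atoms, and Section 4 proves the amplitude thresholds. In Section 5, we use the same mechanism to bound from below the phase error in the main theorem of \cite{HS13}. Section 6 contains conclusions. Two technical lemmas are proved in the Appendix.

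\section{Brief review of the dictionaries and of earlier results}

\subsection{Dictionaries}

Signals are real and have period $1$, and norms are taken over one period. An \emph{atom} $u=a\cos\theta$ is specified by a periodic envelope $a\in C^1$ and a phase $\theta\in C^2$. We require $\theta'>0$ and $\theta(t+1)=\theta(t)+2\pi L$ for an integer $L\ge1$. The \emph{weight} of the atom is
\[
w(u)=1+\|a\|_\infty ,
\]
and the weight of a decomposition is the sum of the weights of its atoms.

\medskip\noindent{\bf The band-limited dictionary.}
For $0<\lambda\le1/2$, let
\[
V(\theta)=\operatorname{span}\{\cos(j\theta/L),\ \sin(j\theta/L):\ 0\le j\le\lambda L\}.
\]
The dictionary $\D_\lambda$ consists of the atoms with $a,\theta'\in V(\theta)$. This is the dictionary of \cite{HS13} for periodic data. We also allow $\lambda=\infty$, which means that no band limit is imposed. We put $m=\lceil1/\lambda\rceil$ for finite $\lambda$, and $m=1$ for $\lambda=\infty$.

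\medskip\noindent{\bf The scale-separated dictionary.}
For $\e>0$ and $R>1$, let $\D_\lambda(\e,R)$ consist of the atoms of $\D_\lambda$ such that
\begin{equation}\label{sep}
|a'|\le\e\theta',\qquad|\theta''|\le\e(\theta')^2,\qquad\max\theta'\le R\min\theta' .
\end{equation}
The first two conditions are those of \cite[Definition 6.1]{HS13}. The class $\D_\infty(\e,R)$ is the periodic version of the dictionary of \cite{LSH15}, except that envelopes are positive there. Remark \ref{positive} deals with this difference.

\subsection{Earlier results}

Chen, Cheng and Wu \cite{CCW14} proved that two well-separated decompositions of a signal agree up to $O(\e)$, when amplitudes and frequencies lie in fixed ranges. Hou, Shi and Tavallali \cite{HST14} proved local convergence of the iteration of \cite{HS13} for certain periodic band-limited signals. Neither result compares a well-separated decomposition with arbitrary competitors.

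Theorem 1.1 of \cite{LSH15} does make this comparison. It states that a well-separated decomposition is a sparsest one among scale-separated atoms, for a uniform tolerance of order $\e$. The constant in the underlying wavelet estimate \cite[Lemma 2.1]{LSH15} grows with the amplitude. The theorem must therefore be read with the competing amplitudes bounded, as Theorem \ref{exact} below confirms. Tracking that constant leads to a sufficient condition of order $\e^{-1}$, and our proof starts from the same idea of matching wavelet ridges. The exponent $m$, the dependence on $n$ and $\delta$, and the matching constructions are, to our knowledge, new.

We borrow several other ideas. Phases of Blaschke products are classical in signal analysis \cite{Pic97}. Qian \cite{Qian18} describes the approximation of Hardy space signals by a constant and two very irregular components of positive frequency. Writing a signal as a sum of constant-amplitude waves is the outphasing principle of Chireix \cite{Chi35}. The averaging over roots of unity in Section 3 is adapted from the construction of Molluzzo and of Newman and Slater for Waring's problem for polynomials \cite{NS79}. The dependence on $n$ and $\delta$ reflects the distribution of lacunary sums \cite{AM93}, and Lemma \ref{tilt} is a variant of the Riesz product argument \cite{Zyg}.

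\section{Approximation of arbitrary signals by a few atoms}

\begin{theorem}\label{collapse}
Let $0<\lambda\le1/2$ or $\lambda=\infty$.
\begin{itemize}
\item[(a)] The dictionary $\D_\lambda$ is dense in $L^2$.
\item[(b)] Let $\e>0$ and $R>1$. Every continuous signal is a uniform limit of sums of at most
\[
\min_{N\ge1}\big(N+\lfloor2m/N\rfloor\big)\le2\sqrt{2m}+1
\]
atoms of $\D_\lambda(\e,R)$. For $\lambda=1/2$, four atoms suffice.
\end{itemize}
\end{theorem}

The proof rests on two lemmas about the M\"obius map
\[
B(z)=\frac{z+\eta}{1+\eta z},\qquad0<\eta<1 .
\]

\begin{lemma}\label{mobius}
Let $h$ be a real trigonometric polynomial, let $\gamma\in[0,2\pi)$, and put $z=e^{i(2\pi pt+\gamma)}$. For all large integers $p$ there is an atom $a\cos\theta\in\D_\lambda$ with
\[
\|a\|_\infty\le\|h\|_\infty,\qquad
\frac{|\theta''|}{(\theta')^2}\le\frac{2\eta}{1-\eta^2},\qquad
\frac{\max\theta'}{\min\theta'}=\Big(\frac{1+\eta}{1-\eta}\Big)^2 .
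\]
As $p\to\infty$, both $a'/\theta'$ and $a\cos\theta-h\re B(z)^m$ tend to zero uniformly.
\end{lemma}

\begin{proof}
We have $B(z)=e^{i\varphi(t)}$ with $\varphi=2\pi pt+\gamma-2\arg(1+\eta z)$. Since $1-\eta B(z)=(1-\eta^2)/(1+\eta z)$,
\[
\varphi'=2\pi p\,\frac{1-\eta^2}{|1+\eta z|^2}=2\pi p\,\frac{1-2\eta\cos\varphi+\eta^2}{1-\eta^2}.
\]
Put $\theta=m\varphi$, so that $L=mp$ and $p\le\lambda L$. Then $\theta'$ is a combination of $1$ and $\cos(p\theta/L)$, so it belongs to $V(\theta)$. The formula also gives the stated frequency ratio, and
\[
\frac{|\theta''|}{(\theta')^2}=\frac1m\,\frac{2\eta|\sin\varphi|}{1-2\eta\cos\varphi+\eta^2}\le\frac{2\eta}{1-\eta^2}.
\]
Let $a=h(\theta/(2\pi L))$. It belongs to $V(\theta)$ once $p\ge\deg h$, and $|a'|/\theta'\le\|h'\|_\infty/(2\pi L)$. Finally, $\theta/(2\pi L)=t+O(1/p)$, so $a\to h$ uniformly.
\end{proof}

\begin{lemma}\label{average}
If $\eta\le1/4$ and $N\ge1$, then
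\begin{equation}\label{avg}
\frac1{N\eta^m}\sum_{k=0}^{N-1}\re B\big(e^{2\pi i(pt+k/N)}\big)^m=1+\sum_{j\ge1,\ N\mid j}c_j\cos(2\pi jpt),
\end{equation}
where $|c_j|\le6^m(2\eta)^{j-2m}$.
\end{lemma}

\begin{proof}
Write $\eta^{-m}B(z)^m=1+\sum_{j\ge1}c_jz^j$. The coefficients are real. On $|z|=1/(2\eta)$ we have $|B|\le1/\eta+2\eta\le3/(2\eta)$, and Cauchy's estimate gives the bound on $c_j$. Averaging over the $N$th roots of unity removes every $j$ that is not a multiple of $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{collapse}]
It suffices to approximate a trigonometric polynomial $h$.

(a) The function $B(z)^m$ has modulus $1$ and mean $\eta^m$. Hence $\|B(z)^m-1\|_2^2=2-2\eta^m$ for every $p$. Take $\eta$ close to $1$, and then take $p$ large in Lemma \ref{mobius}.

(b) Take $\eta$ small and multiply \eqref{avg} by $h$. By Lemma \ref{mobius}, the left side is within $o(1)$ of a sum of $N$ atoms of $\D_\lambda(\e,R)$ as $p\to\infty$. For each multiple $j\le2m$ of $N$, add the function $-c_jh(t)\cos(2\pi jpt)$. It has a linear phase, and it lies in $\D_\lambda(\e,R)$ for large $p$. The resulting $N+\lfloor2m/N\rfloor$ atoms approximate $h$ with uniform error at most
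\[
\|h\|_\infty\sum_{j>2m}|c_j|+o(1)\le4\cdot6^m\eta\,\|h\|_\infty+o(1).
\]
This is arbitrarily small. The choice $N=\lceil\sqrt{2m}\rceil$ gives the stated counts.
\end{proof}

\begin{remark}
The atom in (a) has amplitude at most $\|h\|_\infty$, but it is not scale-separated. The atoms in (b) are scale-separated, but their amplitudes are large. So neither restriction rescues $P_\delta$ on its own.
\end{remark}

Without the band limit, the representation can be made exact.

\begin{theorem}\label{exact}
There is an absolute constant $C$ with the following property. For $0<\e\le1$, every nonzero signal $f\in C^2$ is a sum of three atoms of $\D_\infty(\e,2)$, each with the constant envelope $A=C\|f\|_\infty/\e$.
\end{theorem}

\begin{proof}
Put $x_k=x+2\pi k/3$ and $H(y,x)=\sum_{k=0}^2\cos(x_k-y\sin x_k)$. Then $H(0,x)=0$ and $\partial_yH(0,x)=3/2$. By the implicit function theorem, for small $|v|$ there is a smooth function $Y(v,x)$, $2\pi$-periodic in $x$, with $H(Y,x)=v$ and $Y(0,x)=0$. In particular, $Y$, $\partial_xY$ and $\partial_x^2Y$ are $O(|v|)$. Let $x=\omega t$ with $\omega=2\pi p$, and put
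\[
\theta_k(t)=x_k-Y(f(t)/A,x)\sin x_k .
\]
Then $A\sum_k\cos\theta_k=f$. Moreover, $\theta_k'/\omega-1$ and $\theta_k''/\omega^2$ are $O(\|f\|_\infty/A)+o(1)$ as $p\to\infty$. Choose $C$ large, and then $p$ large.
\end{proof}

Thus a well-separated decomposition with four or more smooth modes is never a sparsest one over $\D_\infty(\e,2)$, however small $\e$ is.

\section{Amplitude thresholds for well-separated signals}

We fix $\lambda$, $R>1$, $A_0\ge1$ and $d>1$. In this section and in the Appendix, the positive constants $c,C,\e_0,\delta_0$ depend only on these four parameters. We put $\beta_1=0$, and $\beta_k=(k-1)\lambda$ for $2\le k\le m$. Note that $\beta_m<1$.

\begin{definition}[Well-separated signal]
A signal $f=\sum_{j=1}^Kf_j$ is well-separated if its modes $f_j=a_j\cos\theta_j$ belong to $\D_\lambda(\e,R)$ and satisfy
\[
1\le a_j\le A_0,\qquad\theta_j'\ge d\,\theta_{j-1}' .
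\]
Its weight $W_f=\sum_jw(f_j)$ lies between $2K$ and $(1+A_0)K$.
\end{definition}

\begin{definition}[Admissible order]
An integer $1\le k\le m$ is admissible if
\[
\text{(A)}\quad d>\frac{1+\beta_k}{1-\beta_k},\qquad\text{or}\qquad
\text{(B)}\quad k=2\ \text{ and }\ d^2>\frac{1+\lambda}{1-\lambda}.
\]
\end{definition}

The order $1$ is always admissible. The order $m$ is admissible for every $d>1$ if $\lambda=\infty$, for $d>\sqrt3$ if $\lambda=1/2$, and for $d>2m-1$ if $\lambda=1/m$. We write
\[
\Phi(n,\delta)=\min\Big\{n,\sqrt{n\log(\sqrt n/\delta)}\Big\},\qquad\Phi(n,0)=n .
\]
We always take $\delta_0\le1/e$. Then $\sqrt n\le\Phi(n,\delta)\le n$ whenever $\delta\le\delta_0\sqrt n$.

\begin{theorem}[Lower bound]\label{lower}
Let $\e\le\e_0$, let $f$ be well-separated, and let $k$ be admissible. Let $1\le n\le K$ and $0\le\delta\le\delta_0\sqrt n$. Suppose that $M\le K-n$ atoms $u_i\in\D_\lambda(\e,R)$, of total weight $W$, satisfy $\|f-\sum_iu_i\|_2\le\delta$. Then
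\[
W_f+W\ge c\min\{\e^{-k}n,\ \e^{-m}\Phi(n,\delta)\}.
\]
\end{theorem}

No separation is assumed between the atoms $u_i$, and their frequencies may be arbitrarily high or low.

\begin{theorem}[Construction]\label{upper}
Let $\e\le\e_0$, let $f$ be well-separated, and let $n\ge1$. Suppose that
\begin{equation}\label{range}
\e^n\le\delta\le\delta_0\sqrt n,\qquad K\ge n+2m+1+\ell,\qquad
\ell=\Big\lceil\frac{\log(n/\delta)}{\log(2/\e)}\Big\rceil .
\end{equation}
Then there are $K-n$ atoms of $\D_\lambda(\e,R)$ whose sum is within $\delta$ of $f$ in $L^2$, and whose total weight is at most
\[
W_f+C\big(n+\e^{-m}\Phi(n,\delta)\big).
\]
\end{theorem}

Since $\Phi\le n\le K$, the two theorems combine as follows.

\begin{corollary}[Sharp threshold]\label{sharp}
Let $\e\le\e_0$, let $f$ be well-separated, and assume that $m$ is admissible and that \eqref{range} holds. Let $W_n$ be the infimum of the weights of all sums of at most $K-n$ atoms of $\D_\lambda(\e,R)$ that lie within $\delta$ of $f$ in $L^2$. Then
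\[
c\big(K+\e^{-m}\Phi(n,\delta)\big)\le W_f+W_n\le C\big(K+\e^{-m}\Phi(n,\delta)\big).
\]
\end{corollary}

\subsection{The local spectrum of an atom}

Both theorems use the following lemma, which is proved in the Appendix. An exponential polynomial is a finite sum of terms $q(t)e^{i\zeta t}$ with $q$ a polynomial. The numbers $\zeta$ are its frequencies.

\begin{lemma}\label{local}
Let $\e\le1$, $1\le k\le m$ and $u=a\cos\theta\in\D_\lambda(\e,R)$. Fix $t_0$ and put $\omega=\theta'(t_0)$. There is an exponential polynomial $U$, with frequencies in $\pm\,\omega[1-\beta_k,1+\beta_k]$, such that
\[
|u(t)-U(t)|\le C\e^k(1+|a(t_0)|)(1+\omega|t-t_0|)^C\qquad(t\in\mathbb R).
\]
For $k=1$ one can take $U(t)=a(t_0)\cos(\theta(t_0)+\omega(t-t_0))$.
\end{lemma}

Fix a smooth, even, real function $\chi$ that equals $1$ near the set $1-\beta_m\le|\zeta|\le2R$ and is supported in $1/\Lambda\le|\zeta|\le\Lambda$. Here $\Lambda>2R$ is a constant. For an atom $u$, put $\nu=\min\theta'$, and call $y(u)=\log\nu$ its \emph{label}. Let $u^\flat$ be the result of applying the Fourier multiplier $\chi(\zeta/\nu)$ to $u$, where $\zeta$ is the angular frequency. Then $u^\flat$ is a real trigonometric polynomial of mean zero.

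Given an admissible $k$, fix $\kappa>0$ so small that
\begin{equation}\label{kappa}
d>e^{2\kappa}\frac{1+\beta_k}{1-\beta_k}\quad\text{in case (A)},\qquad
d^2>e^{4\kappa}\frac{1+\lambda}{1-\lambda}\quad\text{in case (B)}.
\end{equation}
In both cases $2\kappa<\log d$. Fix $\psi\in C_c^\infty(e^{-\kappa},e^\kappa)$ with $\psi(1)=1$. For $\xi>0$, the wavelet transform $\Wv F(\cdot,\xi)$ is the result of applying the multiplier $\psi(\zeta/\xi)$ to $F$. Put $G_0=\log\Lambda+\kappa$.

\begin{corollary}\label{bands}
Let $\e\le1$ and $u=a\cos\theta\in\D_\lambda(\e,R)$.
\begin{itemize}
\item[(i)] $\|u-u^\flat\|_\infty\le C\e^mw(u)$.
\item[(ii)] $\Wv u^\flat(t,\xi)=0$ if $|y(u)-\log\xi|>G_0$.
\item[(iii)] $\big|\Wv u^\flat(t,\xi)-\frac12a(t)e^{i\theta(t)}\psi(\theta'(t)/\xi)\big|\le C\e(1+|a(t)|)$.
\item[(iv)] $|\Wv u^\flat(t,\xi)|\le C\e^kw(u)$ if the intervals $\xi[e^{-\kappa},e^\kappa]$ and $\theta'(t)[1-\beta_k,1+\beta_k]$ are disjoint.
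\end{itemize}
\end{corollary}

\begin{proof}
Part (ii) follows from the supports of the multipliers. In that case $\psi(\theta'(t)/\xi)=0$ too. So in (iii) and (iv) we may assume that $|y(u)-\log\xi|\le G_0$.

Put $\omega=\theta'(t)\in[\nu,R\nu]$. As functions of $\zeta/\omega$, the multipliers $\chi(\zeta/\nu)$ and $\chi(\zeta/\nu)\psi(\zeta/\xi)$ range over a bounded subset of $C_c^\infty$. Their kernels, rescaled by $\omega$, therefore form a bounded set of Schwartz functions. When we evaluate them at $t$, we may replace $u$ by the function $U$ of Lemma \ref{local} of any order $j\le m$, with error at most $C\e^j(1+|a(t)|)$.

For (i), take $j=m$. The first multiplier equals $1$ near the frequencies of $U$, so it reproduces $U$. For (iii), take $j=1$. For (iv), take $j=k$. The second multiplier then vanishes near the frequencies of $U$, so it annihilates $U$.
\end{proof}

\subsection{Proof of the lower bound}

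We will show that the missing modes leave a large wavelet coefficient in each of about $n$ frequency ranges. The frequency at which this happens may depend on time. The next lemma, also proved in the Appendix, turns such information into a lower bound.

\begin{lemma}\label{tilt}
Let $F$ be a real trigonometric polynomial of mean zero. Let $0<\xi_0<\dots<\xi_J$ with $\xi_i\ge2\xi_{i-1}$. Suppose that for each $1\le i\le J$ and each $t$ there is $\xi\in[\xi_{i-1},\xi_i]$ with $|\Wv F(t,\xi)|\ge1/4$. If $F=r+g$ with $r$ and $g$ periodic, then
\[
c\,\sigma J\le\|r\|_\infty+e^{\sigma^2J/2}\|g\|_2\qquad\text{for all }0<\sigma\le1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
We call the $f_j$ modes and the $u_i$ competitors. Put
\[
f^\flat=\sum_jf_j^\flat,\qquad F=f^\flat-\sum_iu_i^\flat,\qquad G=2G_0+2\log R .
\]
The labels of the modes are at least $\log d$ apart. So a closed interval of length $G$ contains at most $Q=1+\lfloor G/\log d\rfloor$ of them. By Corollary \ref{bands}(ii) and (iii), for small $\e_0$,
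\begin{equation}\label{true}
|\Wv f^\flat(t,\xi)|\le C,\qquad|\Wv f^\flat(t,\theta_j'(t))|\ge\tfrac12-C\e\ge\tfrac25 .
\end{equation}

\medskip\noindent{\it Step 1: dividing the frequency axis.}
Call a mode \emph{inner} for an interval $I$ if $[y(f_j)-G,y(f_j)+G]\subset I$. Call a bounded interval $I$ a \emph{block} if it has more inner modes than it contains labels of competitors. Labels are counted with multiplicity. We claim that there are $J$ disjoint blocks, where
\[
\frac n{4Q+2}\le J\le n .
\]
If $n<2Q+1$, take one interval that contains all labels with a margin larger than $G$.

Otherwise, let $\Delta(y)$ be the number of modes with label at most $y$, minus the number of such competitors. This step function goes from $0$ to $K-M\ge n$, and its upward jumps are at most $1$. Let $y_0$ lie below all labels. For $1\le i\le J=\lfloor n/(2Q+1)\rfloor$, let $y_i$ be the first point where $\Delta=(2Q+1)i$. In $(y_{i-1},y_i]$, the modes outnumber the competitors by $2Q+1$, and at most $2Q$ of these modes are not inner. So these intervals are blocks.

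\medskip\noindent{\it Step 2: light blocks.}
Call a block $I$ \emph{light} if the competitors with labels in $I$ have total weight at most $c_1\e^{-k}$. The constant $c_1$ is chosen below, and the constants $C$ in this step do not depend on it. We claim that if $I$ is light, then
\begin{equation}\label{claim}
\text{for every $t$ there is $\xi$ with $\log\xi\in I$ and $|\Wv F(t,\xi)|\ge\tfrac14$.}
\end{equation}
Fix $t$ and suppose that no such $\xi$ exists. By Corollary \ref{bands}(ii), competitors with labels outside $I$ contribute nothing at the frequency $\theta_j'(t)$ of an inner mode. From now on, consider only competitors with labels in $I$. Say that a competitor $b\cos\vartheta$ \emph{reaches} $f_j$ if
\[
\vartheta'(t)[1-\beta_k,1+\beta_k]\ \cap\ \theta_j'(t)[e^{-\kappa},e^\kappa]\ne\emptyset .
\]

In case (A), a competitor reaches at most one mode, by \eqref{kappa}. So some inner mode $f_j$ is not reached. Corollary \ref{bands}(iv) and \eqref{true} give $|\Wv F(t,\theta_j'(t))|\ge2/5-Cc_1$. This is a contradiction if $c_1$ is small.

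In case (B) we have $k=2$. Order the competitors by their log-frequencies $\log\vartheta'(t)$. Call a competitor \emph{isolated} if no other one has log-frequency within $\kappa$ of its own. The remaining competitors form chains of length at least two, with consecutive gaps at most $\kappa$. Cut these chains into groups of two or three consecutive members. The log-frequencies of the modes reached by one group lie in an interval of length
\[
4\kappa+\log\frac{1+\lambda}{1-\lambda}<2\log d .
\]
So a group reaches at most two modes. An isolated competitor has log-frequency within $\kappa$ of at most one mode. Hence some inner mode $f_j$ is reached by no group, and has log-frequency more than $\kappa$ away from that of every isolated competitor.

By Corollary \ref{bands}(iv), the groups contribute at most $Cc_1$ to $\Wv F(t,\theta_j'(t))$. An isolated competitor $b\cos\vartheta$ can contribute only if its label is within $G_0$ of $\log\theta_j'(t)$. There are at most $C$ such competitors, because their log-frequencies are $\kappa$-separated and lie in an interval of bounded length.

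To bound the amplitude of such a competitor, evaluate $\Wv F$ at $\xi=\vartheta'(t)$. We have $|\log\xi-y(f_j)|\le G_0+2\log R$. Thus $\log\xi\in I$, and only competitors with labels in $I$ contribute at $\xi$. Isolation, Corollary \ref{bands}(iii) and \eqref{true} give
\[
\tfrac14>|\Wv F(t,\xi)|\ge\tfrac12|b(t)|-C-C\e\cdot c_1\e^{-2}.
\]
Hence $|b(t)|\le C(1+c_1/\e)$. By (iii) again, this competitor contributes at most $C\e(1+|b(t)|)\le C(\e+c_1)$ at the frequency $\theta_j'(t)$. Altogether,
\[
|\Wv F(t,\theta_j'(t))|\ge\tfrac25-C(\e+c_1).
\]
This is a contradiction if $c_1$ and $\e_0$ are small, and \eqref{claim} is proved.

\medskip\noindent{\it Step 3: conclusion.}
If at least half of the blocks are not light, then $W\ge c\,\e^{-k}n$ and we are done.

Otherwise there are $J'$ light blocks, with $cn\le J'\le n$. Let $\log\xi_0$ be the left endpoint of the first one, and let $\log\xi_i$ be the right endpoint of the $i$th one. Each block has length at least $2G>\log2$. So Lemma \ref{tilt} applies, by \eqref{claim}. Take $g=f-\sum_iu_i$ and $r=F-g$. Corollary \ref{bands}(i) yields
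\[
c\,\sigma n\le C\e^m(W_f+W)+\delta e^{\sigma^2n/2}.
\]
Choose $\sigma=\Phi/n$, where $\Phi=\Phi(n,\delta)$. If $\delta>0$, then $\sigma^2n\le\log(\sqrt n/\delta)$, and so
\[
\delta e^{\sigma^2n/2}\le\sqrt n\,(\delta/\sqrt n)^{1/2}\le\sqrt{\delta_0}\,\Phi .
\]
If $\delta=0$, this term vanishes. For small $\delta_0$ we obtain $W_f+W\ge c\,\e^{-m}\Phi$.
\end{proof}

\subsection{Proof of the upper bound}

We remove some modes, truncate the large values of their sum, and reproduce the truncated sum by M\"obius atoms.

\begin{proof}[Proof of Theorem \ref{upper}]
Since $\e^n\le\delta<n$ and $n\le2^n$, we have $1\le\ell\le n$. Put $N=2m+1+\ell$. Let $S$ be the sum of any $n+N\le Cn$ of the modes, and let $S^\flat$ be the sum of the corresponding $f_j^\flat$. By Corollary \ref{bands}(i), $\|S-S^\flat\|_\infty\le C\e^mn$ and $\|f_j^\flat\|_\infty\le C_1$ for a constant $C_1$.

We first bound the tails of $S^\flat$, using Azuma's argument for multiplicative systems \cite{Az67}. Fix an integer $q$ with $d^q\ge3\Lambda^2$. A nonempty product of distinct $f_j^\flat$, with indices in one residue class modulo $q$, has mean zero. Indeed, let $\log\nu$ be the highest label in the product. That factor has frequencies of modulus at least $\nu/\Lambda$. The frequencies of the other factors add up to at most $\Lambda\nu/(d^q-1)\le\nu/(2\Lambda)$ in modulus.

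For real $s$, convexity gives
\[
e^{sf_j^\flat}\le\cosh(sC_1)+C_1^{-1}f_j^\flat\sinh(sC_1).
\]
Multiply these inequalities within each class and integrate. H\"older's inequality over the $q$ classes then gives $\int_0^1e^{sS^\flat}dt\le e^{Cs^2n}$. Consequently, the set where $|S^\flat|>x$ has measure at most $2e^{-x^2/(C_2n)}$, for a constant $C_2$.

Let $S_T$ be $S^\flat$ truncated to the range $[-T,T]$. Then
\[
\|S^\flat-S_T\|_2^2\le\int_T^\infty4x\,e^{-x^2/(C_2n)}dx=2C_2n\,e^{-T^2/(C_2n)}.
\]
Since $\delta/\sqrt n\le1/e$, this is at most $\delta^2/16$ for $T=C\sqrt{n\log(\sqrt n/\delta)}$ with $C$ large. For $T=C_1(n+N)$ there is no truncation error at all. So we can take $T\le C\Phi(n,\delta)$. A Fej\'er mean of high degree of $S_T+S-S^\flat$ now gives a trigonometric polynomial $h$ with
\[
\|S-h\|_2\le\delta/2,\qquad\|h\|_\infty\le C\big(\Phi(n,\delta)+\e^mn\big)\le Cn .
\]

Apply Lemmas \ref{mobius} and \ref{average} with this $N$ and with $\eta=\e/4$. For small $\e_0$ and large $p$, we obtain $N$ atoms of $\D_\lambda(\e,R)$ of total weight at most
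\[
N+\eta^{-m}\|h\|_\infty\le C\big(n+\e^{-m}\Phi(n,\delta)\big).
\]
Their sum differs uniformly from $h$ by at most
\[
2\cdot6^m(\e/2)^{\ell+1}\|h\|_\infty+o(1)\le C\e\,n(\e/2)^\ell+o(1)\le C\e\delta+o(1).
\]
This is less than $\delta/2$ for small $\e_0$ and large $p$. Replacing the $n+N$ modes in $S$ by these $N$ atoms completes the proof.
\end{proof}

\begin{remark}\label{positive}
As in \cite{HS13}, envelopes may change sign. To obtain positive envelopes, write $h$ as the difference of two positive trigonometric polynomials, and add $\pi$ to the phases of the second family of atoms. This doubles the number of new atoms. Theorem \ref{collapse}(b) then holds with twice the count. Theorem \ref{upper} holds with $K\ge n+2(2m+1+\ell)$.
\end{remark}

\begin{remark}
Some condition on $d$ is necessary in Corollary \ref{sharp}, or at least in the lower bound behind it. Let $\lambda=1/2$ and $\eta=\e/4$. Since $B(z)^2=z^2+2\eta(z-z^3)+O(\eta^2)$,
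\[
\frac1{2\eta}\re B(e^{2\pi it})^2+\Big(1-\frac1{2\eta}\Big)\cos4\pi t=\cos2\pi t+\cos4\pi t-\cos6\pi t+O(\e).
\]
The left side consists of two atoms of $\D_{1/2}(\e,R)$, of weight $O(1/\e)$. The right side has three modes with $d=3/2$. So Theorem \ref{lower} with $k=2$ holds for $d>\sqrt3$ and fails for $d=3/2$.
\end{remark}

\section{A lower bound for the phase error}

Theorem 6.1 of \cite{HS13} concerns well-separated signals without a band limit. It states that one step of the iteration, started from a good phase, has error $O(\e)$. The local means of the faster modes show that no method can improve this order. They also show that the constant must grow with the number of modes.

\begin{theorem}\label{phase}
There is an absolute constant $c>0$ with the following property. For $0<\e\le1$, $d>1$ and $K\ge2$, some signal has two exact decompositions into $K$ atoms of $\D_\infty(\e,2)$, with frequency ratio at least $d$ and envelopes in $[1/2,3/2]$, whose lowest phases are $2\pi t$ and $2\pi t+\gamma$. Here $\gamma=c\min\{1,(K-1)\e\}$.
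\end{theorem}

\begin{proof}
Take an integer $q\ge2d$, and put $p_j=q^{j-1}$ and $f=\sum_{j=1}^K\cos(2\pi p_jt)$. This is the first decomposition. For the second one, let
\[
\mu(t)=\frac{\cos2\pi t-\cos(2\pi t+\gamma)}{K-1},\qquad
a_je^{i\theta_j}=e^{2\pi ip_jt}+\mu(t)\quad(2\le j\le K).
\]
Then $f=\cos(2\pi t+\gamma)+\sum_{j\ge2}a_j\cos\theta_j$. In the variable $x=2\pi p_jt$,
\[
\log a_j+i(\theta_j-x)=\log(1+\mu e^{-ix}).
\]
The right side and its first two $x$-derivatives are $O(\gamma/(K-1))=O(c\,\e)$. For small $c$, this gives \eqref{sep}, the bounds on the envelopes, and the frequency ratio.
\end{proof}

The initial phase $2\pi t$ satisfies the hypotheses of \cite[Theorem 6.1]{HS13} for both decompositions. Any method therefore makes a phase error of at least $\gamma/2$ on one of them.

\section{Conclusion}

We have shown that sparsity alone does not select the physical decomposition over the dictionary of Hou and Shi, even after scale separation is imposed. It does give the correct number of modes under an amplitude bound. Under the hypotheses of Corollary \ref{sharp}, we have determined this bound up to constants, together with the cost of each further saving. The relevant scale is $\e^{-\lceil1/\lambda\rceil}$, so a narrower band allows much larger amplitudes.

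Several questions remain open. We do not know whether the count in Theorem \ref{collapse}(b) is optimal. We have not found the exact frequency ratio at which the exponent becomes $m$; for $\lambda=1/2$ it lies between $3/2$ and $\sqrt3$. Theorem \ref{upper} does not cover tolerances below $\e^n$. Finally, our atoms also belong to the overcomplete dictionary that \cite{HS13} uses for non-periodic data, but the lower bound is proved only in the periodic case.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{local}]
Translate and rescale time so that $t_0=0$ and $\omega=1$. This preserves \eqref{sep}. Put $\theta_*=\theta(0)$ and $a_*=a(0)$. In the coordinate $x=\theta-\theta_*$, write
\[
\theta'=1+\e\Gamma(x),\qquad a=a_*+\e\alpha(x).
\]
Then $\Gamma(0)=\alpha(0)=0$, and \eqref{sep} gives $|\Gamma'|\le R$ and $|\alpha'|\le1$. For finite $\lambda$, both functions are trigonometric polynomials with frequencies in $[-\lambda,\lambda]$. Bernstein's inequality then gives $|\Gamma^{(j)}|\le R\lambda^{j-1}$ and $|\alpha^{(j)}|\le\lambda^{j-1}$ for $j\ge1$. For $\lambda=\infty$ we have $k=1$, and only first derivatives are used below.

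We deform the atom to a pure tone. For $0\le\rho\le\e$ we have $1/R\le1+\rho\Gamma\le R$. So we can define $x(\rho,t)$ by
\[
t=\int_0^{x(\rho,t)}\frac{dy}{1+\rho\Gamma(y)}.
\]
Then $x(0,t)=t$, $x(\e,t)=\theta(t)-\theta_*$ and $|x(\rho,t)|\le R|t|$. Differentiation gives $\partial_\rho x=X(\rho,x)$, where
\[
X(\rho,x)=(1+\rho\Gamma(x))\int_0^x\frac{\Gamma(y)}{(1+\rho\Gamma(y))^2}\,dy .
\]
Define
\[
H_0(\rho,x)=(a_*+\rho\alpha(x))e^{i(\theta_*+x)},\qquad H_{j+1}=\partial_\rho H_j+X\partial_xH_j .
\]
The $j$th derivative of $H_0(\rho,x(\rho,t))$ with respect to $\rho$ is $H_j(\rho,x(\rho,t))$. Also, $u(t)=\re H_0(\e,x(\e,t))$.

The bounds on $\Gamma$ and $\alpha$ show that $X$, and the derivatives of $X$ that occur in $H_k$, are at most $C(1+|x|)^C$. Hence $|H_k|\le C(1+|a_*|)(1+|x|)^C$. Taylor's formula in $\rho$ gives the required estimate with
\[
U(t)=\re\sum_{j=0}^{k-1}\frac{\e^j}{j!}H_j(0,t).
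\]
For $k=1$ this is the stated pure tone.

It remains to locate the frequencies when $k\ge2$. Let $\mathcal E_r$ be the space of exponential polynomials with frequencies in $[-r\lambda,r\lambda]$. It is closed under differentiation and integration, and $\mathcal E_r\mathcal E_s\subset\mathcal E_{r+s}$. Expanding $X$ in powers of $\rho$ shows that $\partial_\rho^lX(0,\cdot)\in\mathcal E_{l+1}$. We claim that
\[
e^{-ix}\,\partial_\rho^lH_j(0,x)\in\mathcal E_{j+l}\qquad\text{for all }j,l\ge0 .
\]
This is clear for $j=0$. It passes from $j$ to $j+1$ by the identity
\[
\partial_\rho^lH_{j+1}=\partial_\rho^{l+1}H_j+\sum_{r=0}^l\binom lr\,\partial_\rho^rX\;\partial_x\partial_\rho^{l-r}H_j .
\]
Taking $l=0$ and $j\le k-1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tilt}]
Let $P_s(x)=s/(\pi(s^2+x^2))$ be the Poisson kernel. Put $s_i=1/\xi_i$, $\tau_i=s_{i-1}-s_i$ and $F_i=P_{s_i}*F$. Then $F_{i-1}=P_{\tau_i}*F_i$ and $s_{i-1}\le2\tau_i$. Define
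\[
v_i(x,y)=F_i(y)-F_{i-1}(x),\qquad D_i(x)=\int_{\mathbb R}|v_i(x,y)|P_{\tau_i}(y-x)\,dy .
\]
The function $v_i(x,\cdot)$ has mean zero with respect to $P_{\tau_i}(y-x)\,dy$.

\medskip\noindent{\it Step 1: $D_i(x)\ge c$ for all $i$ and $x$.}
Write $v=v_i(x,\cdot)$, $\tau=\tau_i$ and $D=D_i(x)$. Let $v^0$ be the restriction of $v$ to $|y-x|\le2\tau$, so that $\|v^0\|_{L^1(\mathbb R)}\le5\pi\tau D$. The Hardy--Littlewood maximal function satisfies $|\{\mathcal Mv^0>s\}|\le C\|v^0\|_{L^1(\mathbb R)}/s$. So there is a point $t\in[x-\tau,x+\tau]$ with $\mathcal Mv^0(t)\le CD$.

Choose $\xi\in[\xi_{i-1},\xi_i]$ with $|\Wv F(t,\xi)|\ge1/4$. Let $\Psi$ be the kernel of the multiplier $\psi(\zeta/\xi)e^{s_i|\zeta|}$. It has integral zero, so $\Wv F(t,\xi)=\Psi*F_i(t)=\Psi*v(t)$. Since $s_i\xi\le1$,
\[
|\Psi(y)|\le\frac{C\xi}{1+\xi^2y^2}.
\]
This gives $|\Psi*v^0(t)|\le C\mathcal Mv^0(t)\le CD$. For $|y-x|>2\tau$, we use $|t-y|\ge|y-x|/2$ and $1/\xi\le2\tau$ to get
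\[
|\Psi(t-y)|\le\frac{C\tau}{|y-x|^2}\le CP_\tau(y-x).
\]
Thus $|\Psi*(v-v^0)(t)|\le CD$ as well. It follows that $1/4\le CD$.

\medskip\noindent{\it Step 2: a positive test weight.}
Put
\[
\phi_i(x,y)=\frac12\Big(\sgn v_i(x,y)-\int\sgn v_i(x,y')\,P_{\tau_i}(y'-x)\,dy'\Big).
\]
Then $|\phi_i|\le1$. With respect to $P_{\tau_i}(y-x)\,dy$, the mean of $\phi_i$ is zero, and the mean of $\phi_iv_i$ is $D_i(x)/2$.

Let $Y_0$ be uniform on $[0,1]$. Define $Y_1,\dots,Y_{J+1}$ by adding independent increments with densities $P_{\tau_1},\dots,P_{\tau_J},P_{s_J}$. Each $Y_i$ is uniform modulo $1$. The products
\[
Z_0=1,\qquad Z_i=\prod_{l=1}^i\big(1+\sigma\phi_l(Y_{l-1},Y_l)\big)
\]
form a nonnegative martingale. We have $\E Z_i=1$ and $\E Z_J^2\le(1+\sigma^2)^J\le e^{\sigma^2J}$. Conditioning on $Y_0,\dots,Y_{i-1}$ and using Step 1,
\[
\E[Z_iF_i(Y_i)]-\E[Z_{i-1}F_{i-1}(Y_{i-1})]=\E[Z_iv_i(Y_{i-1},Y_i)]=\frac\sigma2\,\E[Z_{i-1}D_i(Y_{i-1})]\ge c\,\sigma .
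\]
Since $F$ has mean zero, $\E F_0(Y_0)=0$. Summing over $i$ and applying the Cauchy--Schwarz inequality, we obtain
\[
c\,\sigma J\le\E[Z_JF_J(Y_J)]=\E[Z_JF(Y_{J+1})]\le\|r\|_\infty+e^{\sigma^2J/2}\|g\|_2 .
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM93} N. H. Asmar and S. Montgomery-Smith, On the distribution of Sidon series, {\it Ark. Mat.} 31 (1993); arXiv:math/9201235.

\bibitem{Az67} K. Azuma, Weighted sums of certain dependent random variables, {\it T\^ohoku Math. J.} 19 (1967), 357--367.

\bibitem{CCW14} Y.-C. Chen, M.-Y. Cheng and H.-T. Wu, Nonparametric and adaptive modeling of dynamic seasonality and trend with heteroscedastic and dependent errors, {\it J. R. Stat. Soc. B} 76 (2014); arXiv:1210.4672.

\bibitem{Chi35} H. Chireix, High power outphasing modulation, {\it Proc. IRE} 23 (1935), 1370--1392.

\bibitem{DLW11} I. Daubechies, J. Lu and H.-T. Wu, Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool, {\it Appl. Comput. Harmon. Anal.} 30 (2011), 243--261.

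\bibitem{HS13} T. Y. Hou and Z. Shi, Data-driven time-frequency analysis, {\it Appl. Comput. Harmon. Anal.} 35 (2013). Numbering refers to arXiv:1202.5621.

\bibitem{HST14} T. Y. Hou, Z. Shi and P. Tavallali, Convergence of a data-driven time-frequency analysis method, {\it Appl. Comput. Harmon. Anal.} 37 (2014); arXiv:1303.7048.

\bibitem{Huang98} N. E. Huang et al., The empirical mode decomposition and the Hilbert spectrum for nonlinear and non-stationary time series analysis, {\it Proc. R. Soc. Lond. A} 454 (1998), 903--995.

\bibitem{LSH15} C. Liu, Z. Shi and T. Y. Hou, On the uniqueness of sparse time-frequency representation of multiscale data, {\it Multiscale Model. Simul.} 13 (2015). Numbering refers to arXiv:1501.04707.

\bibitem{NS79} D. J. Newman and M. Slater, Waring's problem for the ring of polynomials, {\it J. Number Theory} 11 (1979), 477--487.

\bibitem{Pic97} B. Picinbono, On instantaneous amplitude and phase of signals, {\it IEEE Trans. Signal Process.} 45 (1997), 552--560.

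\bibitem{Qian18} T. Qian, A novel Fourier theory on non-linear phases and applications, arXiv:1805.06101.

\bibitem{Zyg} A. Zygmund, {\it Trigonometric Series}, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}
\end{document}
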